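# Kernel estimation of the trend under small general Gaussian noise: A short proof of consistency away from the endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Araya, Torres and Rubilar on kernel estimation of the trend in $dX_t=b(X_t)\,dt+\varepsilon\,dG_t$. The drift is bounded and Lipschitz, the kernel is bounded with compact support, and $G$ satisfies their covariance hypothesis with index $\beta\in(1/2,1)$. If the bandwidth satisfies $h\to0$ and $\varepsilon h^{\beta-1}\to0$, the estimator is uniformly consistent on compact subintervals of $(0,T)$. The proof applies Gronwall's lemma directly to the error over one kernel window, with no preliminary estimate of the trajectory. The original statement also includes the endpoints, where it can fail, and we determine exactly when it holds. The same argument gives the rate for smoother drifts and higher order kernels, and a discrete time version.

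**Keywords:** general Gaussian noise, kernel estimator, small noise, Gronwall's lemma.

**2020 Mathematics Subject Classification:** 62M09, 62G05, 60H30.

## 1 Introduction

Kernel estimation of the trend of a dynamical system with small Brownian noise is developed in Kutoyants [4]. Mishra and Prakasa Rao [7] treated fractional Brownian motion, and Marie [5] treated reflected equations. Linear drifts with Gaussian or Hermite noise are considered in [8, 9]. Araya, Torres and Rubilar [1] studied nonlinear drifts with the Gaussian noises of Chen and Zhou [3]. Their main result is uniform consistency [1, Theorem 3.2], which they refine to a rate [1, Theorem 3.3].

The proofs in [1, 5, 8, 9] have two stages. The first bounds the distance from $X$ to the noiseless solution $x$. For this, [1] imports an increment estimate from [2], while [5, 8] use a moment of the supremum of the noise. The second stage splits the estimation error into a drift perturbation, a bias and a noise integral, with further terms in [5], and estimates each. In [1] the variance of the noise integral is split once more.

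Here a single stage suffices. The estimator sees $X-x$ only through a short window. Since $X_u-x_u$ is a sum of increments over earlier windows, and these windows tile the past, the window error satisfies a Gronwall inequality of its own (Lemma 2.3). The trajectory estimate and the separate drift perturbation term then disappear. The noise is estimated once, by a change of variables, and no increment lemma or maximal inequality is imported. We have not seen this tiling argument in the literature on the problem. The estimator, the use of Gronwall's lemma and the treatment of the bias come from the works above.

The statements in [1] need one correction. They allow any interval $[c,d]\subset[0,T]$, but on $[0,T]$ itself they fail for every kernel. We prove them for $0<c\le d<T$, the range used for the corresponding results in [8, 9], and in every endpoint case in which they are true.

Section 2 contains the setting and two lemmas. Section 3 proves consistency and the rate. Section 4 applies the argument to the Euler scheme.

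## 2 Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Besides Minkowski's integral inequality, we use Gronwall's lemma: if $\varphi$ is bounded and measurable and $\varphi(t)\le\alpha+L\int_0^t\varphi(u)\,du$ on $[0,T]$, with $\alpha,L\ge0$, then $\varphi(t)\le\alpha e^{Lt}$.

### 2.1 The general Gaussian noise

Let $G$ be a continuous centered Gaussian process on $[0,T]$. The hypothesis of [1, 3] on its covariance $R$ is the following.

**(H)** There are $\beta\in(1/2,1)$, $C_\beta>0$ and $C_\beta^*\ge0$ such that $R(s,t)=\int_0^s\int_0^t\rho(u,v)\,dv\,du$, where
$$\rho(u,v)=C_\beta|u-v|^{2\beta-2}+\Psi(u,v),\qquad|\Psi(u,v)|\le C_\beta^*(uv)^{\beta-1}.$$

**Remark 2.1.** In [1, 3] this is written as a condition on $\rho=\partial^2R/\partial u\,\partial v$ off the diagonal, and $\rho$ is then used as the density of $R$. We have made that convention explicit. It is needed, because the derivative off the diagonal would not detect an added independent Brownian motion.

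Thus $|\rho|\le w$, where
$$w(u,v)=C_\beta|u-v|^{2\beta-2}+C_\beta^*(uv)^{\beta-1}$$
is integrable on every square $[0,r]^2$. Put $\sigma^2=\int_0^1\int_0^1w(u,v)\,du\,dv$.

We recall how the Wiener integral is defined. For a step function $f$, bilinearity gives
$$\Big\|\int_0^Tf\,dG\Big\|^2=\int_0^T\!\!\int_0^Tf(u)f(v)\rho(u,v)\,du\,dv.\tag{2.1}$$
A bounded Borel function $f$ is an almost everywhere limit of uniformly bounded step functions. By (2.1) and dominated convergence, their integrals converge in $L^2(\Omega)$ to a limit that depends only on $f$. This limit is $\int_0^Tf\,dG$, and it satisfies (2.1).

For $\ell>0$, an *$\ell$-window* is a Borel function $f$ with $|f|\le1_I$ for some closed interval $I\subset[0,T]$ of length at most $\ell$.

**Lemma 2.2.** *Under (H), every $\ell$-window satisfies $\big\|\int_0^Tf\,dG\big\|\le\sigma\ell^\beta$.*

*Proof.* Let $s\ge0$ be the left endpoint of $I$. Since $\beta<1$, we have $w(s+\ell u,s+\ell v)\le\ell^{2\beta-2}w(u,v)$. So (2.1) is at most
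$$\ell^2\int_0^1\!\!\int_0^1w(s+\ell u,s+\ell v)\,du\,dv\le\sigma^2\ell^{2\beta}.\qquad\square$$

For indicators this is the increment estimate of [2]. For fractional Brownian motion, a bound of this form also follows from [6].

### 2.2 The model

Let $X$ and $x$ be the solutions on $[0,T]$ of
$$X_t=x_0+\int_0^tb(X_u)\,du+\varepsilon G_t,\qquad x_t=x_0+\int_0^tb(x_u)\,du.$$
With fixed $L,M>0$, the unknown drift satisfies

**(H1)** $|b(y)|\le M$ and $|b(y)-b(z)|\le L|y-z|$ for all $y,z\in\mathbb R$.

The trend to be estimated is $g(t)=b(x_t)$. It is $LM$-Lipschitz. As usual, $\int f\,dX$ means $\int f(u)b(X_u)\,du+\varepsilon\int f\,dG$.

The next lemma says that passing from $\varepsilon G$ to $X-x$ costs only a factor $e^{LT}$, whatever the length of the window.

**Lemma 2.3.** *Under (H) and (H1), every $\ell$-window satisfies*
$$\Big\|\int_0^Tf\,dX-\int_0^Tf(u)g(u)\,du\Big\|\le e^{LT}\sigma\varepsilon\ell^\beta.$$

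*Proof.* Put $Y=X-x$, so that the left side is $\|\int f\,dY\|$. Let $\varphi(t)$ be its supremum over the $\ell$-windows with $I\subset[0,t]$, and set $\varphi(t)=0$ for $t<0$. This function is nondecreasing, and it is at most $2M\ell+\sigma\varepsilon\ell^\beta$.

Cutting $[0,u]$ at $u-\ell,\ u-2\ell,\dots$ gives
$$\|Y_u\|\le\sum_{j\ge0}\varphi(u-j\ell).\tag{2.2}$$
Take an $\ell$-window whose interval $I$ has right endpoint $s\le t$. By Lemma 2.2, Minkowski's inequality and (H1),
$$
\begin{aligned}
\Big\|\int f\,dY\Big\|&\le\sigma\varepsilon\ell^\beta+L\int_I\|Y_u\|\,du\\
&\le\sigma\varepsilon\ell^\beta+L\sum_{j\ge0}\int_{s-\ell}^{s}\varphi(u-j\ell)\,du
=\sigma\varepsilon\ell^\beta+L\int_0^s\varphi(u)\,du.
\end{aligned}
$$
Hence $\varphi(t)\le\sigma\varepsilon\ell^\beta+L\int_0^t\varphi(u)\,du$, and Gronwall's lemma finishes the proof. $\square$

## 3 Consistency and rate of the estimator

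For an integer $k\ge0$, let $\Theta_k(L)$ be the class of $k$ times differentiable functions $b$ such that $|b|\le M$ and $b^{(k)}$ is $L$-Lipschitz. In particular, $\Theta_0(L)$ is described by (H1). The kernel may change sign, and satisfies

**(H2)** $K$ is Borel, $|K|\le\kappa\,1_{[-a,a]}$ for some $\kappa,a>0$, and $\int K(z)\,dz=1$.

For a bandwidth $h>0$, put $K_{t,h}(u)=h^{-1}K((u-t)/h)$. The estimator, and the mass of the kernel inside $[0,T]$, are
$$\hat b_t=\int_0^TK_{t,h}(u)\,dX_u,\qquad\mu_h(t)=\int_0^TK_{t,h}(u)\,du.$$

**Theorem 3.1.** *Assume (H) and (H2). For all $b\in\Theta_0(L)$, $t\in[0,T]$ and $\varepsilon,h>0$,*
$$\|\hat b_t-\mu_h(t)\,b(x_t)\|\le\kappa e^{LT}\sigma(2a)^\beta\,\varepsilon h^{\beta-1}+\kappa LMa^2\,h.\tag{3.1}$$
*Suppose that $h=h_\varepsilon\to0$ and $\varepsilon^2h_\varepsilon^{2\beta-2}\to0$. Then, for $0<c\le d<T$,*
$$\lim_{\varepsilon\to0}\ \sup_{b\in\Theta_0(L)}\ \sup_{c\le t\le d}E_b|\hat b_t-b(x_t)|^2=0.\tag{3.2}$$
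*More generally, for $0\le c\le d\le T$, (3.2) holds if and only if $\mu_{h_\varepsilon}\to1$ uniformly on $[c,d]$.*

*Proof.* On $[0,T]$, the function $(h/\kappa)K_{t,h}$ is a $2ah$-window. Lemma 2.3 gives
$$\Big\|\hat b_t-\int_0^TK_{t,h}(u)g(u)\,du\Big\|\le\kappa e^{LT}\sigma(2a)^\beta\,\varepsilon h^{\beta-1}.\tag{3.3}$$
Since $|g(u)-g(t)|\le LM|u-t|$, replacing $g(u)$ by $g(t)$ changes the integral by at most $\kappa LMa^2h$. This proves (3.1).

As $|b|\le M$, (3.2) follows whenever $\mu_{h_\varepsilon}\to1$ uniformly on $[c,d]$. The choice $b\equiv M$ gives the converse. If $0<c\le d<T$, then $\mu_h=1$ on $[c,d]$ as soon as $ah\le\min(c,T-d)$. $\square$

This completes the proof of the main theorem. It used only second moments of $G$, and not the Gaussian law. The extra condition $\varepsilon^2/h_\varepsilon\to0$, which accompanies the definition of the estimator in [1], was not needed.

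**Remark 3.2.** For small $h$,
$$\mu_h(0)+\mu_h(T)=\int_0^\infty K(z)\,dz+\int_{-\infty}^0K(z)\,dz=1.$$
So (3.2) never holds with $c=0$ and $d=T$.

If $c=0<d$, then for each fixed $r\ge0$ we have $\mu_h(hr)=\int_{-r}^\infty K(z)\,dz$ for small $h$. Thus (3.2) forces $K=0$ almost everywhere on $(-\infty,0)$. Likewise, if $c<d=T$, it forces $K=0$ almost everywhere on $(0,\infty)$.

To obtain the rate, only the deterministic integral in (3.3) needs a closer look.

**Theorem 3.3.** *Let $k\ge0$ be an integer. Assume (H), (H2) and*

**(H3)** $\int z^jK(z)\,dz=0$ *for* $1\le j\le k$.

*If $h_\varepsilon=\varepsilon^{1/(k-\beta+2)}$ and $0<c\le d<T$, then*
$$\limsup_{\varepsilon\to0}\ \sup_{b\in\Theta_k(L)}\ \sup_{c\le t\le d}\ \varepsilon^{-\frac{2(k+1)}{k-\beta+2}}\,E_b|\hat b_t-b(x_t)|^2<\infty.$$
*The same holds with the supremum over $\Theta_{k+1}(L)$, as it is written in [1].*

*Proof.* Let $b\in\Theta_k(L)$. By Taylor's formula, for each $y$ the polynomial $z\mapsto\sum_{j\le k}b^{(j)}(y)z^j/j!$ is bounded by $M+L$ on $[0,1]$. All norms on polynomials of degree at most $k$ are equivalent, so its coefficients are bounded in terms of $k,L,M$. Therefore $b,b',\dots,b^{(k)}$ are bounded and Lipschitz, uniformly over the class. In particular, (3.3) holds with a different constant in place of $L$. The same observation for $k+1$ gives $\Theta_{k+1}(L)\subset\Theta_k(L')$ for some $L'$, so it suffices to prove the first assertion.

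Since $\dot x=b(x)$, the chain rule expresses $g^{(k)}(u)$ as a fixed polynomial in $b(x_u),\dots,b^{(k)}(x_u)$. Hence $g^{(k)}$ is $\Lambda$-Lipschitz, with $\Lambda=\Lambda(k,L,M)$. The Taylor polynomial $P$ of $g$ of order $k$ at $t$ then satisfies $|g(u)-P(u)|\le\Lambda|u-t|^{k+1}$.

For $t\in[c,d]$ and $ah\le\min(c,T-d)$, the function $K_{t,h}$ vanishes outside $[0,T]$. So (H2) and (H3) give $\int_0^TK_{t,h}(u)P(u)\,du=P(t)=g(t)$, and
$$\Big|\int_0^TK_{t,h}(u)g(u)\,du-g(t)\Big|\le2a\kappa\Lambda(ah)^{k+1}.$$
Together with (3.3), this yields
$$\|\hat b_t-b(x_t)\|\le C(\varepsilon h^{\beta-1}+h^{k+1}),$$
with $C$ independent of $b,t,\varepsilon,h$. For the chosen bandwidth, both terms equal $\varepsilon^{(k+1)/(k-\beta+2)}$. $\square$

**Remark 3.4.** This proof also covers every endpoint case in which the conclusion is true. It applies unchanged to $c=0$ if $K=0$ almost everywhere on $(-\infty,0)$, and to $d=T$ if $K=0$ almost everywhere on $(0,\infty)$. For $c<d$, these conditions are necessary by Remark 3.2, since $b\equiv M$ belongs to every class.

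If $c=d=0$, the estimator depends only on $K_+=K1_{[0,\infty)}$, and the proof applies when $K_+$ satisfies (H2) and (H3). This too is necessary. Take $b=\alpha\chi$, where $\alpha>0$ is small and $\chi$ is smooth, compactly supported and equal to $1+y-x_0$ near $x_0$. Then $g(u)=\alpha e^{\alpha u}$ near $0$. By (3.3), the rate forces
$$\int K_+(z)e^{\alpha hz}\,dz=1+O(h^{k+1}),$$
and expanding in $h$ gives (H2) and (H3) for $K_+$. The case $c=d=T$ is the same with $K1_{(-\infty,0]}$, because for small $\alpha$ the formula for $g$ holds on all of $[0,T]$.

## 4 The estimator in discrete time

Let $\Delta=T/m$, $t_i=i\Delta$ and $\eta(u)=\Delta\lfloor u/\Delta\rfloor$. Following [1, Section 4], consider the Euler scheme and its estimator,
$$Z_t=x_0+\int_0^tb(Z_{\eta(u)})\,du+\varepsilon G_t,\qquad\tilde b_t=\sum_{i=0}^{m-1}K_{t,h}(t_i)\,(Z_{t_{i+1}}-Z_{t_i}).$$
In [1, Theorem 4.1] the kernel is $\gamma$-Hölder and $\Delta=o(h^{1+1/\gamma})$. Our argument uses only the height and width of a window, so both conditions can be weakened.

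**Theorem 4.1.** *Assume (H) and (H2), and let $K$ be Riemann integrable. Let $h$ and $m$ depend on $\varepsilon$ so that $h\to0$, $\varepsilon h^{\beta-1}\to0$ and $\Delta/h\to0$. Then, for $0<c\le d<T$,*
$$\lim_{\varepsilon\to0}\ \sup_{b\in\Theta_0(L)}\ \sup_{c\le t\le d}E_b|\tilde b_t-b(x_t)|^2=0.$$

*Proof.* Repeat the proof of Lemma 2.3 with $Y=Z-x$. Now
$$\|b(Z_{\eta(u)})-b(x_u)\|\le L\|Y_{\eta(u)}\|+LM\Delta.$$
Since $\eta(u)\le u$ and $\varphi$ is nondecreasing, the right side of (2.2) also bounds $\|Y_{\eta(u)}\|$. Every $\ell$-window therefore satisfies
$$\Big\|\int f\,dY\Big\|\le e^{LT}(\sigma\varepsilon\ell^\beta+LM\Delta\ell).$$

We have $\tilde b_t=\int_0^TK_{t,h}(\eta(u))\,dZ_u$. Once $\Delta\le h$, the integrand is bounded by $\kappa/h$ and vanishes for $|u-t|>(a+1)h$. As in Theorem 3.1, we obtain
$$\|\tilde b_t-S_t\,b(x_t)\|\le C(\varepsilon h^{\beta-1}+h),\qquad S_t=\frac\Delta h\sum_{i=0}^{m-1}K\Big(\frac{t_i-t}h\Big).$$
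For small $h$ and $t\in[c,d]$, $S_t$ is a Riemann sum of mesh $\Delta/h$ for $\int K(z)\,dz=1$. Hence $S_t\to1$ uniformly on $[c,d]$. $\square$
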